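\documentclass[11pt,draftclsnofoot,onecolumn,journal,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\mypara}[1]{{\smallskip\noindent\bf #1}\hspace{0.1in}}
\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\expt}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\err}{\mathcal{E}}

\begin{document}
\title{Population Size Determines the Optimal Uplink and Downlink Message Lengths for Federated Learning with a Memoryless Server}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A federated learning server that keeps no model between rounds cannot use differential transmission. For strongly convex losses in dimension $d$, Zheng, Shen and Chen showed that such a system still converges at rate $\bigO(1/T)$ with about $d\log_2T$ bits per message, and asked whether the logarithmic growth can be avoided. We show that the answer depends on the number $N$ of clients, of which $K$ are sampled in each round. If $N\ge T$, the rate $\bigO(1/T)$ is attainable if and only if the broadcast and the $K$ uploads combined each carry $\frac d2\log_2T+\frac12\log_2\min\{T,N/T\}$ bits, up to an additive constant. The converse covers all protocols, even when clients have unlimited memory. The formula changes at the birthday threshold $T=\sqrt N$, after which clients that are sampled twice can replace part of the missing server memory. We also determine the optimal error for shorter messages, up to a subpolynomial factor in one of its three terms. Once $T$ exceeds a constant multiple of $N\log^3N$, a \emph{single bit} per round on each link attains the rate $\bigO(1/T)$, with a linear speedup in $K$ and no heterogeneity penalty in the leading term.
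\end{abstract}

\section{Introduction}
\label{sec:intro}

In federated learning (FL), a server trains a model on data held by many clients, and only a few of them take part in any one round \cite{mcmahan}. The usual way to save bandwidth is to send a quantized difference from an earlier model. This requires the receiver to hold that model. A server that erases intermediate models for privacy does not hold it, and neither does a client that missed the previous round.

Zheng, Shen and Chen \cite{zheng} analyzed \textsc{FedAvg} in this situation, where the weights themselves are quantized. Their Theorems~1 and~3 give an $\bigO(1/T)$ rate for smooth and strongly convex losses when the uplink, respectively the downlink, uses $\log_2t+\bigO(1)$ bits per coordinate at time $t$. These are sufficient conditions for one algorithm, with one link quantized at a time. No converse is proved there, and the authors ask whether the logarithmic downlink cost can be reduced.

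This paper treats the question over all protocols whose server keeps nothing between rounds, with both links limited at once. The deciding quantity turns out to be the population size $N$, which does not enter the bit-widths of \cite{zheng}. We make three contributions.

\begin{enumerate}
\item For $T\gtrsim N\log^3N$, we reduce the message length from $d\log_2T$ bits to one bit on each link (Theorem~\ref{thm:1}). This covers every fixed population as $T\to\infty$. The leading error term is $48\sigma^2/(\mu KET)$, for gradient variance $\sigma^2$, strong convexity $\mu$ and $E$ gradients per selected client.

\item For $N\ge T$, we attain the rate $\bigO(1/T)$ with
\[
B^*=\frac d2\log_2T+\frac12\log_2\min\Big\{T,\frac NT\Big\}
\]
downlink bits and $B^*/K$ uplink bits per client, up to additive constants (Theorem~\ref{thm:2}). Clients that store nothing need $\frac{d+1}2\log_2T$ downlink bits. The further saving for $T>\sqrt N$ comes from storing partial results at clients, even though most of them are never seen again.

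\item We prove that $B^*$ cannot be lowered, however much the clients remember (Theorem~\ref{thm:3}). Together, Theorems~\ref{thm:2} and~\ref{thm:3} also give the optimal error exponent for every smaller budget.
\end{enumerate}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:mod} defines the model. Sections~\ref{sec:small} and~\ref{sec:large} give the designs for small and large populations with their convergence analyses. Section~\ref{sec:limits} gives the converse and Section~\ref{sec:conc} concludes. The theorems are proved in the Appendices.

\section{Related Works}
\label{sec:related}

Most work on compression in FL assumes a server that keeps the model. This includes quantized uplink updates \cite{fedpaq}, compression of both links \cite{artemis,bicolor}, and lower bounds for compressed gradients \cite{acharya}. DoCoFL \cite{docofl} addresses clients that appear only once, by letting them download a stored anchor model ahead of their round. Updating the model rarely in order to save bits is a known device; see, e.g., \cite{salgia}. Section~\ref{sec:small} implements it with sampled clients and no server memory.

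A memoryless server with clients that never return is a finite-state machine with a clock. Memory limits in convex optimization with exact gradients are studied in \cite{woodworth,marsden}, and finite-memory inference is surveyed in \cite{berg}. For stochastic gradient descent (SGD) with rounded weights, \cite{swalp} proves an error floor proportional to the grid spacing, a bound specific to that algorithm. Wu, Wang and Deng \cite{wu} bound the Fisher information of a finite state in streaming mean estimation. These models have no storage that becomes accessible at random times, which is what produces the dependence on $N$ here.

Our closest technical sources concern the coin problem and block stacking. Detecting a bias of $n^{-1/2}$ from $n$ flips needs polynomially many states \cite{bgw}, and Braverman, Garg and Zamir \cite{bgz} located the transition to few states at bias $n^{-1/3}$. Lemma~\ref{lem:amp} is a recursive bias amplifier in the spirit of \cite{valiant,bgz}. Lemma~\ref{lem:overhang} adapts the comparison of spread and second moment by which Paterson, Peres, Thorup, Winkler and Zwick \cite[Lemma 5.10]{overhang} bounded the overhang of a stack of blocks. We claim no novelty for the cubic exponent in these two lemmas. Boosting a bias by repeatedly sampling opinions from a population appears in \cite{fhk}. We use that idea when only a small fraction of the population is ever contacted.

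\section{System Model}
\label{sec:mod}

There are $N$ clients with local losses $F_1,\dots,F_N$ on $\mathbb R^d$, which may differ from one another. The objective is $F=\frac1N\sum_kF_k$, with minimizer $\w^*$ and minimum $F^*$. Client $k$ accesses its loss only through stochastic gradients $\nabla F_k(\w,\xi)$, each computed from a fresh mini-batch $\xi$. Round $t=1,\dots,T$ has four steps.

\begin{enumerate}
\item \textbf{Downlink.} An ordered list of $K$ distinct clients is drawn uniformly, independently of the past. They learn their positions in the list and receive a common message $s_t$ of $B_d$ bits, with $s_1$ fixed. We call the first client the \emph{leader}. The other $N-K$ clients hear nothing.
\item \textbf{Local computation.} Each selected client evaluates at most $E$ stochastic gradients at adaptively chosen points. It may store anything for later rounds.
\item \textbf{Uplink.} Each selected client sends $B_u$ bits.
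\item \textbf{Aggregation.} The server computes $s_{t+1}$ from the $K$ uploads. It has no record of $s_t$ or of earlier rounds.
\end{enumerate}

All parties know $t$, $T$, $N$ and the problem parameters, and may use private or shared randomness. The output $\hat\w$ is the model reported by the leader of round $T$, who is a uniformly random client. The weight transmission schemes of \cite{zheng} have this form, with an unlimited budget on the unquantized link.

\begin{assumption}\label{as:1}
$F$ is $\mu$-strongly convex and $\nabla F$ is $L$-Lipschitz. For all $k$ and $\w$, we have $\expt\nabla F_k(\w,\xi)=\nabla F_k(\w)$ and $\expt\norm{\nabla F_k(\w,\xi)-\nabla F_k(\w)}^2\le\sigma^2$.
\end{assumption}

\begin{assumption}\label{as:2}
$\norm{\w^*}_\infty\le M$, and $\norm{\nabla F_k(\w,\xi)}\le H+L\norm{\w}$ for all $k$, $\w$ and $\xi$.
\end{assumption}

The bound on $\w^*$ replaces the bound on all iterates assumed in \cite{zheng}. The gradient bound is pointwise, whereas that of \cite{zheng} is in mean square, but it follows from Assumption~\ref{as:1} for the finite datasets and $L$-smooth local losses considered there. Indeed, if every mini-batch has probability at least $p_0$, one may take $H=\max_k\norm{\nabla F_k(\vect0)}+\sigma/\sqrt{p_0}$.

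Let $\err$ be the infimum over protocols of the worst-case value of $\expt F(\hat\w)-F^*$ under these assumptions. We write $\kappa=L/\mu$ and
\begin{equation}\label{eqn:def}
B=\min\{B_d,KB_u\},\qquad \ell=\min\big\{T,\max\{1,N/T\}\big\}.
\end{equation}
For fixed $K$, the number $\ell$ is the order of the typical gap between rounds that contain a returning client, capped at $T$. Unless stated otherwise, constants may depend on the positive parameters $d,K,E,\mu,L,\sigma,H,M$. They never depend on $N$, $T$ or the bit budgets.

\section{Communication Design for Small Populations}
\label{sec:small}

When clients return often, each can keep its own copy of the model. The links then only have to compute a few sums and make them known to everyone.

\subsection{What to Transmit: Digits of a Sum}

Let $\mathcal W=[-M,M]^d$ and $G=H+LM\sqrt d$, so that $G$ bounds all stochastic gradients on $\mathcal W$. Put $I=\lceil4\kappa\ln T\rceil$. Starting from $\w_0=\vect0$, the clients run epochs $i=0,\dots,2I-1$.

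\begin{enumerate}
\item \textbf{Sample.} For $n_1=\lceil T/(4I)\rceil$ rounds, every selected client evaluates $E$ gradients at $\w_i$. Client $k$ keeps the average $\bar{\vect g}_k$ of its evaluations.
\item \textbf{Quantize.} For each coordinate $a$, client $k$ rounds $T(1+\bar g_{k,a}/G)$ without bias to a neighboring integer $y_k\in\{0,\dots,2T\}$.
\item \textbf{Add.} By the relay below, all clients learn $\sum_ky_k$ and set $\hat g_a=G\big(\sum_ky_k/(NT)-1\big)$.
\item \textbf{Update.} Each client lets $\w_{i+1}$ be the projection of $\w_i-\eta_i\hat{\vect g}$ onto $\mathcal W$.
\end{enumerate}

We use a two-phase step size as in Stich \cite{stich}. It is $\eta_i=1/(2L)$ for $i<I$, and $\eta_{I+j}=2/(\mu\gamma_j)$ with $\gamma_j=4\kappa+j$ for $0\le j<I$. The output is the average of these $\w_{I+j}$ with weights proportional to $\gamma_j-1$. A client that lacks a sample or a digit uses zero in its place.

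\subsection{How to Transmit: Parity Relay}

The sum has $p=\lceil\log_2(2NT+1)\rceil$ binary digits, which are extracted from the least significant upward. Each digit takes two \emph{sweeps} of $n_0=\lceil4N\ln T\rceil$ rounds. In every such round the leader $k$ receives a bit $s$, taken to be $0$ in the first round for that digit. It uploads
\begin{equation}\label{eqn:relay}
s'=(y_k+s)\bmod2\qquad\text{and sets}\qquad y_k\leftarrow y_k+s-s'.
\end{equation}
The server forwards $s'$. Leaders in the second sweep record the bit they receive as the digit. After the second sweep every client replaces $y_k$ by $\lfloor y_k/2\rfloor$.

\subsection{Convergence Analysis with One-Bit Messages}

\begin{theorem}\label{thm:1}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, and let $T\ge3$ satisfy $T\ge1000\,\kappa dN\ln^3T$. The protocol above has $B_d=B_u=1$, ends within $T$ rounds, and satisfies
\begin{equation}\label{eqn:thm1}
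\expt F(\hat\w)-F^*\le\frac{48\sigma^2}{\mu KET}+\frac{5LdM^2+dG^2/\mu}{T^2}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:1}. In the bounds of \cite{zheng}, the coefficient of $1/T$ grows with the condition number, the heterogeneity and $dM^2$. None of these appears in the first term of \eqref{eqn:thm1}. For a fixed population whose clients keep state, logarithmic growth is therefore unnecessary on both links.

\section{Communication Design for Large Populations}
\label{sec:large}

When $N\ge T$, many selected clients are new, so the model must travel in the messages. Our protocol circulates a \emph{state} of $B-2$ bits. The server broadcasts it and the $K$ clients send back disjoint pieces of it. The leader adds a two-bit symbol from $\{-1,0,+1\}$. From these uploads the server computes the next state.

\subsection{What to Transmit: A Coarse Model and a Short Counter}
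\label{ssec:search}

The state holds a grid point $\w$ and a small workspace. The point starts at $\vect0$ and follows a compass search \cite{kolda}. The stages are $j=J,J-1,\dots,0$, with step lengths $h_j=2^jh$ and $h_J=M$. Each stage performs $n_*=2d(\lfloor16d\kappa\rfloor+1)$ tests, cycling through the $2d$ signed coordinate directions $\vect e$.

During a test, a leader $k$ can evaluate one gradient and report a random sign with conditional mean
\[
\frac{-\langle\nabla F_k(\w,\xi),\vect e\rangle-\frac32Lh_j}{A},\qquad A=H+2(n_*+1)LM .
\]
This number lies in $[-1,1]$, because $\norm\w\le n_*\sum_jh_j\le2n_*M$ at all times. Leaders are uniform and independent, so these \emph{base flips} are i.i.d.\ with mean
\begin{equation}\label{eqn:base}
x=\frac{-\langle\nabla F(\w),\vect e\rangle-\frac32Lh_j}{A}.
\end{equation}
The test estimates the sign of $x$. If it declares the sign positive, $\w$ moves to $\w+h_j\vect e$.

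\subsection{How to Transmit: Walks and Client Pools}
\label{ssec:ops}

To reach error $1/T$, the last stage must detect $|x|\approx T^{-1/2}$. A plain counter would need about $\sqrt T$ values for this. We shorten it with the operations below. A \emph{coin} is a routine that returns $\pm1$, lasts a fixed number of rounds (its \emph{duration}), and uses a workspace with a fixed number of values (its \emph{width}). Each operation starts from a coin of duration $n$ and width $w$.

\mypara{Direct walk of radius $R$.} Add up flips until the sum $S$ reaches $\pm R$ or $R^2$ flips have been made. Return $+1$ with probability $(1+S/R)/2$, and $-1$ otherwise. With idle rounds as padding, the duration is $R^2n$ and the width is $(2R+1)w$.

\mypara{Time-shared walk of radius $R$.} Run the same walk, but divide each step into $2R-1$ slots of $n$ rounds, one for each interior position. The flip for a step is made in the slot of the position from which that step starts. While the flip runs, the clock identifies the position, so only the inner workspace is kept. At other times the workspace holds the position and a flag saying whether the current step has been made. The duration is at most $2R^3n$ and the width is $w+4R+2$.

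\mypara{Pool with parameters $(P,r)$.} Repeat the following $P$ times: flip the coin, then circulate the result for $r$ rounds. The leader of each of these $\tau=Pr$ storage rounds writes the result into a register reserved for this pool, overwriting any earlier entry. The finished pool acts as a new coin. To flip it, wait $\lceil2N/\tau\rceil$ rounds and return the entry of the first leader that has one, or a fair sign if none has. This coin has width $3$.

\smallskip
Informally, a walk over $\ell$ base flips needs only $\bigO(\sqrt\ell)$ values, and $T$ rounds produce about $T/\ell$ such results. The server cannot call back the client holding a particular result. It does not need to, because a random sample of the results is as useful for a sign test. When $\ell=N/T$, some holder appears about once every $\ell$ rounds, which is just often enough. Further pools then amplify the bias with constant width.

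\subsection{Convergence Analysis with Client Pools}

\begin{theorem}\label{thm:2}
For every $\alpha\in(0,1]$ there is a constant $C_\alpha$ such that, for all $N$, $T$, $B_d$ and $B_u$,
\begin{equation}\label{eqn:thm2}
\err\le C_\alpha\left[\frac1T+\Big(\frac{\ell}{T^3\,4^{B}}\Big)^{\frac1{d+3}}+\ell^{\alpha}\,4^{-B/d}\right].
\end{equation}
With $\ell$ replaced by $T$, the bound is attained for every $N$ by a protocol whose clients store nothing.
\end{theorem}

The proof is in Appendix~\ref{app:2}. The last statement concerns exactly the architecture of \cite{zheng}. With $\alpha=1/d$, it lowers the downlink cost of the $\bigO(1/T)$ rate from $d\log_2T$ to $\frac{d+1}2\log_2T$ bits. At the same time it lowers the uplink cost from $d\log_2T$ to $\frac{d+1}{2K}\log_2T$ bits.

\section{Limits of Uplink and Downlink Communications}
\label{sec:limits}

\subsection{Lower Bound for All Protocols}

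\begin{theorem}\label{thm:3}
Let $L\ge3\mu$. There is a constant $c>0$ such that, for all $N$, $T$, $B_d$ and $B_u$,
\begin{equation}\label{eqn:thm3a}
\err\ge c\left[\frac1T+\Big(1-\frac KN\Big)^{T}4^{-B/d}\right].
\end{equation}
If $N\ge\max\{T,2K\}$, then
\begin{equation}\label{eqn:thm3b}
\err\ge c\left[\frac1T+\Big(\frac{\ell}{T^3\,4^{B}}\Big)^{\frac1{d+3}}+4^{-B/d}\right].
\end{equation}
Both bounds hold even if all clients have the same loss and the whole selection sequence is announced in advance.
\end{theorem}

The proof is in Appendix~\ref{app:3}. It hides the last digit of $\w^*$ in a small ball, so that only the few messages that direct a client into this ball are useful. It then cuts time at every round containing a client that is selected more than once. Between two cuts, client memory is of no help, and the number of useful messages limits what can be learned.

\subsection{The Optimal Message Length}

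\begin{corollary}\label{cor:1}
Let $L\ge3\mu$, and let $N$ and the budgets depend on $T\to\infty$.
\begin{enumerate}
\item If $N\ge T$, then $\err=\bigO(1/T)$ if and only if
\[
\min\{B_d,KB_u\}\ge\frac d2\log_2T+\frac12\log_2\min\Big\{T,\frac NT\Big\}-\bigO(1).
\]
\item If $N<T$ and $T/N=o(\log T)$, then $B\ge\frac d2\log_2T$ is sufficient for $\err=\bigO(1/T)$, and $B\ge(\frac d2-o(1))\log_2T$ is necessary.
\end{enumerate}
\end{corollary}

\begin{proof}
The middle term of \eqref{eqn:thm2} and \eqref{eqn:thm3b} is $\bigO(1/T)$ exactly when $4^B=\Omega(\ell T^d)$. The last term of \eqref{eqn:thm2} with $\alpha=1/d$ is then also $\bigO(1/T)$. This proves the first claim, and the sufficiency in the second, where $\ell=1$. The necessity follows from \eqref{eqn:thm3a}, since $(1-K/N)^T=T^{-o(1)}$ there.
\end{proof}

Table~\ref{tab:1} collects the regimes. For a large fixed population, the required length first rises with the number of rounds and later falls to one bit.

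\begin{table}[ht]
\caption{Downlink bits per round needed for error $\bigO(1/T)$. The scheme of \cite{zheng} uses $d\log_2T+\bigO(1)$ in every row.}
\label{tab:1}
\centering
\begin{tabular}{ll}
\hline
Number of rounds & Optimal length\\ \hline
$T\le\sqrt N$ & $\frac{d+1}2\log_2T+\bigO(1)$\\
$\sqrt N\le T\le N$ & $\frac{d-1}2\log_2T+\frac12\log_2N+\bigO(1)$\\
$N<T\ll N\log N$ & $(\frac d2+o(1))\log_2T$\\
$T\gtrsim N\log^3N$ & $1$ suffices\\ \hline
\end{tabular}
\end{table}

\section{Conclusions}
\label{sec:conc}

With a memoryless server, logarithmic message length is unavoidable when the population is at least as large as the number of rounds, and we have found that length up to an additive constant. It is unnecessary once every client returns a polylogarithmic number of times.

Some gaps remain. We have not determined the optimal length for $N\log N\lesssim T\lesssim N\log^3N$, and the last terms of \eqref{eqn:thm2} and \eqref{eqn:thm3b} differ by the factor $\ell^\alpha$. Our protocols differ from \textsc{FedAvg}, need $T$ in advance, and have not been tested experimentally. The constants of Theorem~\ref{thm:2} are large, and their best dependence on $d$, $\kappa$, $K$ and $E$ is open.

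\appendices

\section{Proof of Theorem~\ref{thm:1}}
\label{app:1}

\subsection{Notations}

Call the selection sequence \emph{good} if every client is the leader at least once in every sweep, and is selected at least $Kn_1/(2N)$ times in every sampling period. The hypothesis gives $T\ge1000$ and $N\le T$. Hence $I\le5\kappa\ln T$, $p\le4\ln T$, $n_0\le5N\ln T$ and $n_1\ge32N\ln T$.

\subsection{Lemma}

\begin{lemma}[Exact addition]\label{lem:relay}
The selection sequence is good with probability at least $1-2T^{-2}$. If it is good, every client learns every sum exactly.
\end{lemma}

\begin{proof}
A given client never leads in a given sweep with probability at most $e^{-n_0/N}\le T^{-4}$. By the Chernoff bound, it is selected too rarely in a given sampling period with probability at most $e^{-Kn_1/(8N)}\le T^{-4}$. The numbers of clients, of sweeps ($4Idp$) and of sampling periods ($2I$) are each at most $T$. A union bound gives the first claim.

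Rule \eqref{eqn:relay} preserves $s+\sum_ky_k$ and leaves the leader with an even nonnegative integer. After the first sweep all $y_k$ are even, so $s$ is the last digit of the sum. Nothing changes during the second sweep, in which every client reads $s$. After halving, the $y_k$ add up to the number formed by the remaining digits. Induction on the digits completes the proof.
\end{proof}

\subsection{Proof of Theorem 1}

The number of rounds is $2I(n_1+2dpn_0)\le T/2+410\kappa dN\ln^3T\le T$.

Condition on a good selection sequence, which is independent of the mini-batches and the rounding. All clients then hold the same iterates. Given $\w_i$, the vector $\hat{\vect g}$ has mean $\nabla F(\w_i)$, since every client has weight exactly $1/N$. Its variance is at most
\[
\frac{2\sigma^2}{KEn_1}+\frac{dG^2}{4NT^2}\le v:=\frac{8I\sigma^2}{KET}+\frac{dG^2}{4T^2}.
\]
Let $r_i=\expt\norm{\w_i-\w^*}^2$ and $e_i=\expt F(\w_i)-F^*$. We use nonexpansiveness of the projection, strong convexity, $\norm{\nabla F}^2\le2L(F-F^*)$ and $\eta_i\le1/(2L)$ to get
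\begin{equation}\label{eqn:sgd}
r_{i+1}\le(1-\mu\eta_i)r_i-2\eta_ie_i+\eta_i^2(2Le_i+v)\le(1-\mu\eta_i)r_i-\eta_ie_i+\eta_i^2v.
\end{equation}
The first $I$ steps give
\[
r_I\le e^{-I/(2\kappa)}dM^2+\frac v{2L\mu}\le\frac{dM^2}{T^2}+\frac v{2L\mu}.
\]
For $i=I+j$, multiplying \eqref{eqn:sgd} by $(\gamma_j-1)/\eta_i$ gives
\[
(\gamma_j-1)e_i\le\frac\mu2\big[(\gamma_j-1)(\gamma_j-2)r_i-\gamma_j(\gamma_j-1)r_{i+1}\big]+\frac{2v}\mu .
\]
The right sides sum to at most $8\mu\kappa^2r_I+2Iv/\mu$, and $\sum_j(\gamma_j-1)\ge I^2/2$. By convexity and $I\ge4\kappa$, the conditional error is at most
\[
\frac{16\mu\kappa^2r_I}{I^2}+\frac{4v}{\mu I}\le\frac{\mu dM^2}{T^2}+\frac{6v}{\mu I}\le\frac{48\sigma^2}{\mu KET}+\frac{\mu dM^2+dG^2/\mu}{T^2}.
\]
For any other selection sequence we still have $\hat\w\in\mathcal W$, so the error is at most $2LdM^2$. By Lemma~\ref{lem:relay} these sequences add at most $4LdM^2/T^2$, which proves \eqref{eqn:thm1}. \hfill$\square$

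\section{Proof of Theorem~\ref{thm:2}}
\label{app:2}

\subsection{Notations}

Fix the integer $D=\lceil1/\alpha\rceil$. Constants in this appendix may depend on $D$. A base flip is a coin of duration and width $1$. All durations are deterministic, so the clock tells every party which routine is running. Different flips of a coin use disjoint rounds. They are therefore i.i.d.\ given the current point and the contents of the pool they read, if any. All operations of Section~\ref{ssec:ops} commute with a change of sign, so it is enough to analyze positive means.

\subsection{Lemmas}

The proofs of the following lemmas are in Appendix~\ref{app:2proofs}.

\begin{lemma}[One walk]\label{lem:walk}
A walk of radius $R$ driven by a coin of mean $x>0$ has mean at least $\min\{1/2,Rx/8\}$.
\end{lemma}

\begin{lemma}[Amplification without client memory]\label{lem:amp}
Let $u\ge1$ and $1\le g\le u^D$. Base flips of mean $x>0$ yield a coin of mean at least $\min\{1/2,gx\}$, width $\bigO(u)$ and duration $\bigO(g^2(1+g/u))$.
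\end{lemma}

\begin{lemma}[One pool]\label{lem:pool}
Build a pool with parameters $(P,r)$ from a coin of mean at least $x>0$, and let $\tau=Pr$. With probability at least $1-\tau/N-8/(Px^2)$, the resulting coin has mean at least $x/4$.
\end{lemma}

\begin{lemma}[Sign test]\label{lem:test}
Let $u\ge1$, $1\le g\le u^D$ and $\lambda\ge1$. If $\lambda>g$, assume also that $\lambda/g\le2^{-12}\sqrt N$. There is a routine of width $\bigO(u)$ and duration
\[
\bigO\Big(\lambda^2(1+g/u)+\mathbf 1\{\lambda>g\}\,\lambda\sqrt N/g\Big)
\]
that returns the sign of the base mean $x$ with probability at least $2/3$ whenever $|x|\ge1/\lambda$. It uses no client memory if $\lambda\le g$.
\end{lemma}

\subsection{Proof of Theorem 2}

If $N<T$, let each leader act under one of $\lceil T/N\rceil$ virtual identities, chosen uniformly and each with its own registers. This simulates a population of size between $T$ and $2T$, and changes $\ell$ by a factor of at most $2$. We may therefore assume $N\ge T$.

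Put $\lambda=2A/(Lh)$ and $\lambda_j=2^{-j}\lambda$. Then $\lambda_j\ge1$, since $h_j\le M$. A test in stage $j$ takes the majority of $38j+1$ independent runs of Lemma~\ref{lem:test} with parameters $(u,g,\lambda_j)$, each with fresh pools. We choose $h$, $u$ and $g$ at the end. Call a test \emph{wrong} if $|x|\ge1/\lambda_j$ and the declared sign is not that of $x$. By Hoeffding's inequality, this has conditional probability at most $e^{-(38j+1)/18}\le8^{-j}$.

\mypara{Error.} Suppose that stage $j$ begins with
\begin{equation}\label{eqn:inv}
F(\w)-F^*\le8d\kappa Lh_j^2
\end{equation}
and has no wrong test. By \eqref{eqn:base}, a move is made only if $-\langle\nabla F(\w),\vect e\rangle>Lh_j$, so each move lowers $F$ by more than $Lh_j^2/2$. There are thus at most $\lfloor16d\kappa\rfloor$ moves, and some full cycle of $2d$ tests has none. During that cycle every partial derivative has absolute value below $2Lh_j$. Consequently
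\[
F(\w)-F^*\le\frac{\norm{\nabla F(\w)}^2}{2\mu}\le2d\kappa Lh_j^2 .
\]
Later moves in the stage only lower $F$, so \eqref{eqn:inv} holds for the next stage. It holds for stage $J$ because $F(\vect0)-F^*\le LdM^2/2$.

If no test is wrong, the final error is therefore $\bigO(h^2)$. The first wrong test falls in stage $j$ with probability at most $n_*8^{-j}$. In that case \eqref{eqn:inv} gives $\norm{\w-\w^*}\le4\kappa\sqrt d\,h_j$ at the start of the stage. All remaining moves have total length at most $2n_*h_j$, so the final error is $\bigO(h_j^2)$. Hence
\begin{equation}\label{eqn:errh}
\expt F(\hat\w)-F^*=\bigO\Big(h^2+\sum_{j\ge0}8^{-j}4^jh^2\Big)=\bigO(h^2).
\end{equation}

\mypara{Resources.} In stage $j$ the point lies in $h_j\mathbb Z^d$ and has norm at most $2n_*M$, so it takes $\bigO(h_j^{-d})$ values. The majority count takes $\bigO(j+1)$ values. Since $\sum_j(j+1)2^{-j}<\infty$, there is a constant $C_1\ge1$ such that the protocol needs at most $C_1h^{-d}u$ states in any round, and at most
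\begin{equation}\label{eqn:time}
C_1\lambda^2(1+g/u)+C_1\mathbf 1\{\lambda>g\}\,\lambda\sqrt N/g
\end{equation}
rounds in total.

\mypara{Parameters.} Let $C_2=\max\{2^{12},4C_1\}$, let $C_3$ be a sufficiently large constant, and put
\[
h_*=\max\Big\{T^{-1/2},\ \big(\ell/(T^34^B)\big)^{\frac1{2d+6}},\ \ell^{\alpha/2}2^{-B/d}\Big\}.
\]
If $C_3h_*>M$, the output $\vect0$ already has error $\bigO(h_*^2)$. Otherwise, for large $C_3$ we have $T\ge2$ and $B\ge2K$. Then $B_u\ge2$, and the uplink can carry the state together with the leader's symbol. Choose $J\ge0$ with $h=M2^{-J}\in[C_3h_*,2C_3h_*)$, and set
\[
u=2^{B-2}h^d/C_1,\qquad g=\max\{1,\ C_2\lambda\sqrt{\ell/T}\}.
\]
The states then fit in $B-2$ bits.

The third entry of $h_*$ gives $u\ge\ell^{\alpha/2}\ge1$ for large $C_3$. The first gives $\lambda=\bigO(\sqrt T/C_3)$, and hence $g\le\sqrt\ell\le u^D$. If $\lambda>g$, then $\ell<T$, so $\ell=N/T$ and
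\[
\frac\lambda g\le\frac{T}{C_2\sqrt N}\le2^{-12}\sqrt N .
\]
Thus Lemma~\ref{lem:test} applies in every stage, and the second term of \eqref{eqn:time} is at most $T/4$.

The second entry of $h_*$ gives $\lambda^3/u=\bigO(2^{-B}h^{-d-3})=\bigO(C_3^{-d-3}T^{3/2}\ell^{-1/2})$. Therefore
\[
\lambda^2(1+g/u)\le2\lambda^2+C_2\frac{\lambda^3}u\sqrt{\ell/T}=\bigO(T/C_3^2),
\]
with implied constants independent of $C_3$. For large $C_3$ the search ends within $T/2$ rounds. The final point is then circulated until round $T$, and \eqref{eqn:errh} proves \eqref{eqn:thm2}.

Finally, use $T$ in place of $\ell$ in these choices. Then $g\ge\lambda$, no pool is built, and $N$ plays no role. This proves the last statement. \hfill$\square$

\subsection{Deferred proofs of lemmas}
\label{app:2proofs}

\mypara{Proof of Lemma~\ref{lem:walk}.}
Let $\nu\le R^2$ be the number of flips. By Wald's identity the output has mean $x'=\expt S/R=x\,\expt\nu/R$. If $\expt\nu\ge R^2/8$, then $x'\ge Rx/8$. Otherwise Markov's inequality gives $\prob(\nu=R^2)\le1/8$, so $|S|=R$ with probability at least $7/8$. Since $\expt(S-x\nu)^2\le\expt\nu$,
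\[
\tfrac78R\le\expt|S|\le\sqrt{\expt\nu}+x\,\expt\nu\le R/\sqrt8+Rx'.
\]
This gives $x'>1/2$. \hfill$\square$

\mypara{Proof of Lemma~\ref{lem:amp}.}
If $g\le u$, use one direct walk of radius $\lceil8g\rceil$. Otherwise $D\ge2$. Start with a direct walk of radius $\lceil8u\rceil$, and nest it inside $D-1$ time-shared walks of radius $\lceil8(g/u)^{1/(D-1)}\rceil\le9u$. The widths add up to $\bigO(u)$, and the duration is $\bigO(u^2(g/u)^3)=\bigO(g^3/u)$. Each factor $R/8$ is at least $1$ and their product is at least $g$. Repeated use of Lemma~\ref{lem:walk} gives the stated mean. \hfill$\square$

\mypara{Proof of Lemma~\ref{lem:pool}.}
Let $X_1,\dots,X_P$ be the flips, with common mean $x_0\ge x$. Let $m_i\le r$ be the number of clients left holding the $i$th flip, and let $Q=\sum_im_i$. The expected number of storage rounds whose leader has led an earlier storage round is at most $\tau^2/(2N)$. By Markov's inequality, $Q\ge\tau/2$ with probability at least $1-\tau/N$.

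The $m_i$ depend only on the leaders of the storage rounds, so they are independent of the $X_i$. Condition on them, with $Q\ge\tau/2$. The average entry $\bar X=\sum_im_iX_i/Q$ has mean $x_0$ and variance at most $\sum_im_i^2/Q^2\le r/Q\le2/P$. By Chebyshev's inequality, $\bar X\ge x/2$ except with probability $8/(Px^2)$.

A flip of the pool finds a holder with probability at least $1-(1-Q/N)^{2N/\tau}\ge1-e^{-1}>1/2$. The first holder found is uniform among the $Q$ holders. The mean of the flip is thus at least $\bar X/2\ge x/4$. \hfill$\square$

\mypara{Proof of Lemma~\ref{lem:test}.}
Assume $x\ge1/\lambda$. If $\lambda\le g$, Lemma~\ref{lem:amp} with gain $\lambda$ gives a coin of mean at least $1/2$, and one flip of it suffices.

Otherwise let $\Lambda=\lambda/g$ and $k=\lceil\log_4\Lambda\rceil\ge1$, so that $4^k<4\Lambda\le2^{-10}\sqrt N$. Define
\[
x_i=\tfrac12\,4^{i-k},\qquad P_i=2^{10}\,16^k\,8^{-i},\qquad \tau_i'=4^k2^{-i}\sqrt N,\qquad r_i=\lceil\tau_i'/P_i\rceil .
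\]
For $0\le i<k$, the number $P_i$ is an integer and $P_i\le\tau_i'$. Hence $\tau_i=P_ir_i$ lies in $[\tau_i',2\tau_i']$, and $\tau_i\le2^{-9-i}N$.

Coin $0$ is the coin of Lemma~\ref{lem:amp} with gain $g$. Its mean is at least $\min\{1/2,1/\Lambda\}\ge x_0$. For $i=0,\dots,k-1$, build a pool with parameters $(P_i,r_i)$ from coin $i$, and let coin $i+1$ be the direct walk of radius $128$ driven by that pool.

Suppose that coin $i$ has mean at least $x_i$. By Lemmas~\ref{lem:pool} and~\ref{lem:walk}, coin $i+1$ has mean at least $\min\{1/2,4x_i\}=x_{i+1}$, except with probability
\[
\frac{\tau_i}N+\frac8{P_ix_i^2}\le2^{-9-i}+2^{-5-i}.
\]
Return one flip of coin $k$. Since $x_k=1/2$, it is positive with probability at least $3/4-2^{-8}-2^{-4}>2/3$.

Coin $0$ has width $\bigO(u)$, and all later coins have constant width. Pool $0$ takes
\[
\bigO\big(P_0g^2(1+g/u)\big)+\tau_0=\bigO\big(\lambda^2(1+g/u)+\Lambda\sqrt N\big)
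\]
rounds. Pool $i\ge1$ takes $\bigO(P_iN/\tau_{i-1})+\tau_i=\bigO(2^{-i}\Lambda\sqrt N)$ rounds, and the last flip takes $\bigO(N/\tau_{k-1})=\bigO(\sqrt N)$. Summing gives the stated duration. \hfill$\square$

\section{Proof of Theorem~\ref{thm:3}}
\label{app:3}

\subsection{Notations}

We perturb a quadratic inside a small ball, as is usual in nonparametric lower bounds \cite{tsybakov}. Fix a smooth function $\chi$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. Let $\psi(\vect x)=x_1\chi(\norm{\vect x})$, and let $C_0\ge1$ bound $\norm{\nabla\psi}$ and the operator norm of $\nabla^2\psi$. Put
\[
a=\frac{\min\{\sigma,H\}}{\sqrt d+C_0},\qquad M_0=\min\Big\{\frac M2,\frac a{2\mu}\Big\},\qquad \varepsilon_0=\min\Big\{\frac12,\frac{\mu M}{C_0a}\Big\}.
\]
For $0<\varepsilon\le\varepsilon_0$, let $\rho=C_0a\varepsilon/\mu\le M$ and $\mathcal C=(2\rho\mathbb Z)^d\cap[-M_0,M_0]^d$. Then $|\mathcal C|\ge(M_0/(2\rho))^d=\Omega(\varepsilon^{-d})$. The open balls $\mathcal B_{\vect c}$ of radius $\rho$ around the points $\vect c\in\mathcal C$ are disjoint.

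For $\vect c\in\mathcal C$ and $|\theta|\le\varepsilon$, give every client the sample loss
\begin{equation}\label{eqn:hard}
f(\w;\vect Z,Z')=\mu\norm\w^2-a\langle\vect Z,\w\rangle-aZ'\rho\,\psi\Big(\frac{\w-\vect c}\rho\Big).
\end{equation}
Here $Z'$ and the coordinates of $\vect Z$ are independent signs, with $\expt\vect Z=2\mu\vect c/a$ and $\expt Z'=\theta$. The Hessian of $F$ differs from $2\mu$ times the identity by at most $a\varepsilon C_0/\rho=\mu$ in norm. The gradient of \eqref{eqn:hard} differs from $2\mu\w$ by at most $a(\sqrt d+C_0)=\min\{\sigma,H\}$. Since $\nabla\psi=\vect e_1$ on the ball of radius $1/2$, the minimizer is
\[
\w^*=\vect c+\frac{a\theta}{2\mu}\vect e_1,\qquad\text{with}\quad\norm{\w^*-\vect c}\le\rho/2 .
\]
Assumptions~\ref{as:1} and~\ref{as:2} therefore hold. Outside $\mathcal B_{\vect c}$, the stochastic gradient equals $2\mu\w-a\vect Z$.

Fix a protocol. We may assume that every selected client makes exactly $E$ queries, and we put $n=KE$. Let $\omega$ consist of the selection sequence, the shared randomness and the server's random choices. We allow everyone to know $\omega$. Given $\omega$, the broadcast $s_t$ is a $B_d$-bit function of $KB_u$ uploaded bits. It thus ranges over a set of at most $2^B$ values that does not depend on $(\vect c,\theta)$. We take $\vect c$ uniform on $\mathcal C$ and independent of $\omega$.

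Call a round \emph{linked} if it is round $T$, or if one of its clients is also selected in another round. A \emph{run} is a maximal interval of rounds that are not linked. Let $m$ be the number of linked rounds. Each run is followed by a linked round, so there are at most $m$ runs. For $N\ge T$, a union bound gives
\begin{equation}\label{eqn:m}
\expt m\le1+K^2T^2/N\le(1+K^2)\,T/\ell .
\end{equation}

\subsection{Lemmas}

The first two lemmas are proved in Appendix~\ref{app:3proofs}.

\begin{lemma}[One message reaches few balls]\label{lem:count}
Fix $\omega$, a round, a client selected there for the first time, and a value of the broadcast. Let $q(\vect c)$ be the probability that one of this client's queries in the round, or its output if it reports one, lies in $\mathcal B_{\vect c}$. Then $q(\vect c)$ does not depend on $\theta$, and $\sum_{\vect c\in\mathcal C}q(\vect c)\le(E+1)^{d+1}$.
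\end{lemma}

\begin{lemma}[Information carried through a run]\label{lem:overhang}
Let $s_1$ be fixed. For $t=1,\dots,k$, let $(s_{t+1},\zeta_t)$ be drawn from a law that depends only on $t$ and $s_t$, where each $s_t$ ranges over a finite set. Suppose that under each of these laws $\zeta_t$ has mean zero and $|\zeta_t|\le\Delta$. Put $W=\sum_{t,s}\prob(\zeta_t\ne0\mid s_t=s)$. Then $Y=\expt[\sum_t\zeta_t\mid s_{k+1}]$ satisfies
\[
\expt Y^2\le2\Delta^2W^{2/3}.
\]
\end{lemma}

\begin{lemma}[Sensitivity of the output]\label{lem:sens}
Let $\pi(\theta)=\prob_\theta(\hat w_1>c_1)$, averaged over $\omega$ and $\vect c$. For $|\theta|\le\varepsilon$, we have $\pi'(\theta)^2\le2nT$. If $N\ge T$, then also
\[
\pi'(\theta)^2=\bigO\Big(\frac T\ell+\frac{T}{\ell^{1/3}}\,(2^B\varepsilon^d)^{2/3}\Big).
\]
\end{lemma}

\begin{proof}
Condition on $(\omega,\vect c)$, and let $V$ be the indicator of $\hat w_1>c_1$. The parameter $\theta$ enters only through the $nT$ independent signs $Z'$. Hence $\frac{\mathrm d}{\mathrm d\theta}\expt V$ is the sum, over all queries, of $\expt[VZ'/(1+\theta Z')]$.

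A query point is chosen before its sign $Z'$ is used. If the point is outside $\mathcal B_{\vect c}$, that sign affects nothing, and the query contributes zero. Thus
\begin{equation}\label{eqn:score}
\frac{\mathrm d}{\mathrm d\theta}\expt V=\expt\Big[V\sum_{t=1}^T\zeta_t\Big],
\end{equation}
where $\zeta_t$ is the sum of $Z'/(1+\theta Z')$ over the queries of round $t$ that lie in $\mathcal B_{\vect c}$. Each summand has conditional mean zero, absolute value at most $2$, and variance at most $1/(1-\theta^2)\le2$. So the $\zeta_t$ are martingale differences with $|\zeta_t|\le2n$ and $\expt\zeta_t^2\le2n$. The Cauchy--Schwarz inequality gives the first bound.

Consider a run $R=\{t_0,\dots,t_1\}$. Its clients start with empty memory and never return. Given the past, the events of the run therefore depend only on $s_{t_0}$, and they affect later rounds only through $s_{t_1+1}$. Given these two messages, $\sum_{t\in R}\zeta_t$ is independent of $V$. In \eqref{eqn:score} we may thus replace this sum by
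\[
Y_R=\expt\Big[\sum_{t\in R}\zeta_t\ \Big|\ s_{t_0},s_{t_1+1}\Big].
\]
In chronological order, the $Y_R$ and the $\zeta_t$ of the linked rounds are again martingale differences.

Let $W_R$ be the sum of the probabilities $q(\vect c)$ of Lemma~\ref{lem:count} over the rounds of $R$, their clients, and all possible broadcast values. Let $W=\sum_RW_R$. Applying Lemma~\ref{lem:overhang} conditionally on $s_{t_0}$ gives $\expt Y_R^2\le8n^2W_R^{2/3}$. By the Cauchy--Schwarz and H\"older inequalities,
\[
\Big(\frac{\mathrm d}{\mathrm d\theta}\expt V\Big)^2\le2nm+8n^2\sum_RW_R^{2/3}\le2nm+8n^2m^{1/3}W^{2/3}.
\]

Now average over $(\omega,\vect c)$. Lemma~\ref{lem:count} gives
\[
\expt W\le TK2^B(E+1)^{d+1}/|\mathcal C|=\bigO(T2^B\varepsilon^d).
\]
The second bound follows from Jensen's inequality, from $\expt[m^{1/3}W^{2/3}]\le(\expt m)^{1/3}(\expt W)^{2/3}$, and from \eqref{eqn:m}.
\end{proof}

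\subsection{Proof of Theorem 3}

Suppose that $|\pi'|\le1/(4\varepsilon)$ on $[-\varepsilon,\varepsilon]$. Then $(1-\pi(\varepsilon))+\pi(-\varepsilon)\ge1/2$. For one of $\theta=\pm\varepsilon$, we therefore have $|\hat w_1-w_1^*|\ge a\varepsilon/(2\mu)$ with probability at least $1/4$. By strong convexity, the worst-case error is at least
\begin{equation}\label{eqn:two}
\frac{a^2\varepsilon^2}{32\mu}.
\end{equation}
We treat the three terms in turn. Below, $c_0\le\varepsilon_0$ is a sufficiently small positive constant.

\smallskip\noindent $1)$ Take $\varepsilon=c_0T^{-1/2}$. The first bound of Lemma~\ref{lem:sens} and \eqref{eqn:two} give $\err=\Omega(1/T)$.

\smallskip\noindent $2)$ Take $\varepsilon=c_02^{-B/d}$ and $\theta=0$. With probability $(1-K/N)^{T-1}$, the last leader has not been selected before. For each such $\omega$, sum Lemma~\ref{lem:count} over the values of $s_T$. This shows that $\hat\w\in\mathcal B_{\vect c}$ with probability at most $2^B(E+1)^{d+1}/|\mathcal C|\le1/2$. Outside this event the error is at least $\mu\rho^2/2$. Hence $\err=\Omega((1-K/N)^T4^{-B/d})$, and \eqref{eqn:thm3a} follows.

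\smallskip\noindent $3)$ Let $N\ge\max\{T,2K\}$. Then $(1-K/N)^T\ge4^{-KT/N}\ge4^{-K}$, so the previous step gives the last term of \eqref{eqn:thm3b}. Put $h=(\ell/(T^34^B))^{1/(2d+6)}\le1$. If $h\le2^{-B/d}$, the middle term is at most the last one, and we are done. Otherwise $2^Bh^d>1$, and the definition of $h$ gives
\[
\frac T\ell\le\frac T{\ell^{1/3}}(2^Bh^d)^{2/3}=h^{-2}.
\]
For $\varepsilon=c_0h$, the second bound of Lemma~\ref{lem:sens} is then $\pi'^2=\bigO(h^{-2})$, with a constant independent of $c_0\le1$. For small $c_0$, \eqref{eqn:two} gives $\err=\Omega(h^2)$. This proves \eqref{eqn:thm3b}. \hfill$\square$

\subsection{Deferred proofs of lemmas}
\label{app:3proofs}

\mypara{Proof of Lemma~\ref{lem:count}.}
Let $\vect z=(\vect Z_1,\dots,\vect Z_E)$, and write $p_{\vect c}(\vect z)$ for its probability. Consider the modified execution in which the $i$th query $\w$ is answered by $2\mu\w-a\vect Z_i$. It agrees with the true execution until a point of $\mathcal B_{\vect c}$ is first produced. So $q(\vect c)$ is the probability that the modified execution visits $\mathcal B_{\vect c}$, which does not involve $\theta$.

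Given $\vect z$, the modified execution does not depend on $\vect c$, and it visits at most $E+1$ of the disjoint balls. Hence
\[
\sum_{\vect c}q(\vect c)\le(E+1)\sum_{\vect z}\max_{\vect c}p_{\vect c}(\vect z).
\]
We bound this Shtarkov sum \cite{shtarkov} by counting types. Group the values of $\vect z$ by the number of $+1$ entries in each of the $d$ coordinates. Every $p_{\vect c}$ is constant on a group, so it is at most the reciprocal of the group's size there. Each of the $(E+1)^d$ groups thus contributes at most $1$. \hfill$\square$

\mypara{Proof of Lemma~\ref{lem:overhang}.}
Let $\mathcal U$ be the set of convex functions $U$ on $\mathbb R$ with $U(x)=|x|$ for all large $|x|$. It is closed under pairwise maxima and convex combinations. Its members satisfy $U(x)\ge|x|$ and $|U'|\le1$. Define
\[
\mathsf A(U)=\int(U(x)-|x|)\,\mathrm dx,\qquad\mathsf S(U)=\int(1-U'(x)^2)\,\mathrm dx .
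\]
These play the roles of the second moment and the spread in \cite{overhang}. For a bounded $X$ of mean zero, the function $U_X(x)=\expt|X-x|$ belongs to $\mathcal U$, and $\mathsf A(U_X)=\expt X^2$.

We need two inequalities. First, use $1-U'^2\le2(1-U')$ for $x>0$ and $1-U'^2\le2(1+U')$ for $x<0$ to get $\mathsf S(U)\le4U(0)$. If $U(0)>0$, a supporting line at $0$ has some slope $b\in(-1,1)$. With the graph of $|x|$ it encloses a triangle of area $U(0)^2/(1-b^2)$. Thus $\mathsf A(U)\ge U(0)^2$, and
\begin{equation}\label{eqn:spread}
\mathsf S(U)\le4\sqrt{\mathsf A(U)} .
\end{equation}

Second, let $U$ and $\widetilde U=U+\phi$ belong to $\mathcal U$, where $\phi\ge0$ vanishes outside $[y-\Delta,y+\Delta]$. Integration by parts and the convexity of $\widetilde U$ give $\int\phi'\widetilde U'\le0$. So
\[
\mathsf S(\widetilde U)-\mathsf S(U)=\int\phi'^2-2\int\phi'\widetilde U'\ge\int\phi'^2 .
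\]
Also $(\int\phi)^2=(\int(x-y)\phi')^2\le\frac23\Delta^3\int\phi'^2$. Since $\mathsf S$ is concave, every $q\in[0,1]$ satisfies
\begin{equation}\label{eqn:move}
q\Big(\int\phi\Big)^2\le\tfrac23\Delta^3\big(\mathsf S(U+q\phi)-\mathsf S(U)\big).
\end{equation}

Let $Y_t=\expt[\sum_{i<t}\zeta_i\mid s_t]$. The Markov property gives $Y_{t+1}=\expt[Y_t+\zeta_t\mid s_{t+1}]$, so $U_{Y_{t+1}}\le U_{Y_t+\zeta_t}$ by Jensen's inequality. We pass from $Y_t$ to $Y_t+\zeta_t$ by adding the terms $\zeta_t\mathbf 1\{s_t=s\}$ one value $s$ at a time. Throughout, we maintain a function $U\in\mathcal U$ with $U\ge U_X$, where $X$ is the current random variable. We start from $X=Y_1=0$ and $U(x)=|x|$. Replacing $Y_t+\zeta_t$ by $Y_{t+1}$ requires no change to $U$.

Consider the step for $(t,s)$, and let $q=\prob(\zeta_t\ne0\mid s_t=s)$. Nothing changes if $q=0$ or $\prob(s_t=s)=0$. Otherwise $X$ equals a constant $y$ on the event $\{s_t=s\}$. Form $\widetilde X$ by adding to $X$, on this event, an independent variable with the law of $\zeta_t$ given $s_t=s$ and $\zeta_t\ne0$. That law has mean zero and is supported on $[-\Delta,\Delta]$. Hence $U_{\widetilde X}=U_X$ outside $[y-\Delta,y+\Delta]$.

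It follows that $\phi=\max\{U_{\widetilde X}-U,0\}$ vanishes outside this interval, and $U+\phi\in\mathcal U$. The random variable after the step has the function
\[
(1-q)U_X+qU_{\widetilde X}\le U+q\phi .
\]
We therefore replace $U$ by $U+q\phi$.

At the end, $\mathsf A(U)=\sum q\int\phi$, summed over all steps, and $\sum q\le W$. The Cauchy--Schwarz inequality, \eqref{eqn:move} and \eqref{eqn:spread} give
\[
\mathsf A(U)^2\le W\sum q\Big(\int\phi\Big)^2\le\tfrac23W\Delta^3\,\mathsf S(U)\le\tfrac83W\Delta^3\sqrt{\mathsf A(U)} .
\]
Thus $\expt Y^2\le\mathsf A(U)\le(8W/3)^{2/3}\Delta^2\le2\Delta^2W^{2/3}$. \hfill$\square$

\end{document}
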